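# The Tree of Two-Column Deletions in the Random Assignment Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Take $n-2$ jobs and $n$ machines with independent exponential costs of mean 1. For each pair of machines, solve the assignment problem with that pair withdrawn. The optimal values are known to be encoded by a tree whose leaves are the machines, and we ask for the law of this tree. When the cost of an assignment is the product of its entries, we show that the tree is exactly a uniform binary tree for every $n\ge3$, and we give the joint law of all $\binom n2$ values in closed form. When the cost is the sum, as in Parisi's problem, we show that the subtree spanned by a fixed number of machines is asymptotically uniform. Its internal edge lengths, multiplied by $n^{3/2}/\sqrt3$, converge to those of a subtree of the Brownian continuum random tree under an explicit change of metric. These are two-machine counterparts of the theorem with which Nair, Prabhakar and Sharma [Random Structures Algorithms 27 (2005), 413–444] proved Parisi's conjecture.

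## 1. INTRODUCTION

Consider $n-2$ jobs and $n$ machines, and let $c_{ij}$ be the cost of giving job $i$ to machine $j$. Withdrawing two machines $j$ and $k$ leaves a square assignment problem. Its value is
$$S_{jk}=\min_\pi\sum_{i=1}^{n-2}c_{i\pi(i)},$$
where $\pi$ runs over the bijections from the jobs to the remaining machines.

With $n-1$ jobs and one machine withdrawn, the analogous values $S_1,\dots,S_n$ are the weights of the S-matchings of Nair, Prabhakar and Sharma [12]. For i.i.d. exp(1) costs, they proved that the ordered values have independent gaps
$$S_{(j+1)}-S_{(j)}\sim\exp(j(n-j)),\qquad j=1,\dots,n-1,\tag{1.1}$$
and they deduced Parisi's formula. They also showed that the $n$ optimal matchings together use exactly two entries of each row.

Withdrawing two machines brings in a new structure. Of the three sums
$$S_{12}+S_{34},\qquad S_{13}+S_{24},\qquad S_{14}+S_{23},\tag{1.2}$$
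two are always equal, and the third exceeds them by some $\Delta\ge0$. These relations, taken over all sets of four machines, say that the array $(S_{jk})$ is encoded by a tree with the machines as leaves. Which random tree is it?

Let the $a_{ij}$ be i.i.d. exp(1). We study the *sum model* $c_{ij}=a_{ij}$ and the *product model* $c_{ij}=\log a_{ij}$. In the second, one minimizes the product of the exponentials.

The product model is exactly solvable (Theorem 2.4). The tree is uniform among the $(2n-5)!!$ binary trees, and all the $S_{jk}$ are explicit functions of a Dirichlet vector on its edges and independent gamma variables at its vertices.

For the sum model our answer is asymptotic and concerns any fixed number of machines (Theorem 6.2). The effects of the two withdrawals, each of order $1/n$ by (1.1), add up to within order $n^{-3/2}$. We find the joint limit law of the corrections by comparison with the product model.

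### 1.1. Background and Related Work

For the square exponential problem, Aldous [3] established the limit $\zeta(2)$. The exact mean was proved in [12] and by Linusson and Wästlund [10]. More recently, Wästlund [17] gave a recursion for the moment generating function, and Mordant [11] proved a central limit theorem for uniform costs.

The deletion of one column is now well understood. Xu [18] showed, for very general i.i.d. rows, that the probabilities with which an additional row would take the various columns form a uniform Dirichlet vector. Caracciolo, Sicuro and Sportiello [5] study the spanning tree formed by the $n$ optimal matchings. The law of such a spanning tree, jointly with the dual variables, is computed in [11] and [19], and Section 6 uses the same kind of change of variables. Applied to our array, the one-column results describe $(S_{jk})_k$ for a single $j$. They do not see the differences between the sums (1.2).

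The deterministic part of our story is known. The array $(S_{jk})$ is a valuated matroid of rank two [6], and these correspond to trees [15]. The family of optimal matchings of a rectangular matrix was studied by Sturmfels and Zelevinsky [16] and by Fink and Rincón [9]. Fink and Olarte [8] describe the matrices that yield a given valuated matroid. We prove the special cases we need. Our contribution is the probability law, which we have not found considered before.

Section 2 states the exact theorem, and Section 3 outlines its proof. Section 4 collects the combinatorial lemmas, and Section 5 proves the theorem. Section 6 treats the sum model, and Section 7 lists some remaining questions.

### 1.2. Conventions

1. Jobs are rows and machines are columns. Unless stated otherwise, $\mathbf C=[c_{ij}]$ is an $(n-2)\times n$ matrix with $n\ge3$.
2. The law $\exp(\lambda)$ has mean $1/\lambda$. The law Gamma$(r)$ is that of a sum of $r$ independent exp(1) variables.
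3. A *price vector* is an element of $\mathbb R^n$ modulo constant vectors.
4. A *binary tree* is unrooted, and its internal vertices have degree three. An edge is *internal* if both of its ends are.

## 2. PRELIMINARIES

A binary tree with $n$ leaves has $n-2$ internal vertices and $2n-3$ edges. We label the leaves by the columns and the internal vertices by the rows. The path between leaves $j$ and $k$ is written $[j,k]$.

**Definition 2.1 (Branches).** *An* arm *is a pair $(v,w)$, where $v$ is an internal vertex and $w$ is a neighbor of $v$. Its* branch *$B(v,w)$ is the set of leaves on the $w$ side of the edge $vw$.*

**Definition 2.2 (Priced trees).** *A* priced tree *is a labeled binary tree with a price vector $s^v$ at each internal vertex and a length $\ell_{vw}>0$ on each internal edge, such that*
$$s^w=s^v+\ell_{vw}\mathbf 1_{B(v,w)}.$$
*It* fits *$\mathbf C$ if, for every row $v$, the function $j\mapsto c_{vj}+s^v_j$ has exactly three minimizers, one in each branch at $v$. These are the* marks *of $v$.*

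**Proposition 2.3.** *Lebesgue-almost every $\mathbf C$ is fitted by exactly one priced tree, called its* column tree. *For every internal vertex $o$ of this tree there is a number $\sigma$ such that*
$$S_{jk}=\sigma+s^o_j+s^o_k+d(o,[j,k])\qquad\text{for all }j\ne k,\tag{2.1}$$
*where $d$ is the distance given by the lengths $\ell$. The $\binom n2$ optimal matchings together use exactly the three marked entries of each row.*

By (2.1), the excess $\Delta$ in (1.2) is the total length of the edges that split $\{1,2,3,4\}$ into two pairs. For example, take
$$\mathbf C=\begin{array}{|c|c|c|c|}\hline 1&2&7&9\\\hline 8&5&4&3\\\hline\end{array}\,.$$
The sums (1.2) are $10+6$, $5+5$ and $6+4$. In the column tree, row 1 is adjacent to columns 1 and 2, and row 2 is adjacent to columns 3 and 4. The edge between the rows has length 6. The marks are $\{1,2,3\}$ in row 1 and $\{2,3,4\}$ in row 2.

To state the main result, take three independent objects:

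- a uniformly random labeled binary tree $\mathfrak t$;
- masses $y_e>0$ on its $2n-3$ edges, uniform on the simplex $\sum_e y_e=1$;
- i.i.d. Gamma(3) variables $G_v$ at its internal vertices.

For an arm $(v,w)$, let $x(v,w)$ be the total mass of the edge $vw$ and all edges beyond it. If $v$ lies on $[j,k]$, let $\psi_v(j,k)$ be the mass $x$ of the arm at $v$ that leaves the path. Otherwise let
$$\psi_v(j,k)=\frac{x'x''}{x'+x''},$$
where $x'$ and $x''$ are the masses of the two arms at $v$ that point away from the path.

**Theorem 2.4.** *In the product model, for every $n\ge3$, the column tree, its lengths and the optimal values are jointly distributed as $\mathfrak t$ together with*
$$\ell_e=\log\Big(1+\frac{y_e}{y'_e}\Big)+\log\Big(1+\frac{y_e}{y''_e}\Big),\qquad e^{S_{jk}}=\prod_v G_v\,\psi_v(j,k).\tag{2.2}$$
*Here $y'_e$ and $y''_e$ are the total masses of the edges on the two sides of $e$.*

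Before turning to the proof, we extract an exact expectation.

**Corollary 2.5.** *In the product model, for $n\ge4$,*
$$\mathbb E(\Delta)=\frac{3}{2(n-3)}\left(\frac{(2n-4)!!}{(2n-5)!!}-2\right).$$

*Proof.* Suppose an internal edge $e$ splits the leaves into sets of sizes $a$ and $b$. Its two sides contain $2a-2$ and $2b-2$ edges, so
$$\mathbb E(\ell_e\mid\mathfrak t)=\frac1{2a-2}+\frac1{2b-2}=\frac{n-2}{2(a-1)(b-1)}.$$
Four random leaves are split into pairs by $e$ with probability $6a(a-1)b(b-1)/[n(n-1)(n-2)(n-3)]$. Hence
$$\mathbb E(\Delta)=\frac{3}{n(n-1)(n-3)}\,\mathbb E\sum_{e\text{ internal}}ab.$$
Over all edges, $\sum ab$ has mean $\binom n2D_n$, where $D_n$ is the mean number of edges of $[1,2]$. The pendant edges contribute $2\binom n2$. A uniform tree grows by attaching a leaf to a uniform edge, so $D_3=2$ and $D_{n+1}=D_n(2n-2)/(2n-3)$. Thus $D_n=(2n-4)!!/(2n-5)!!$. ∎

## 3. A SKETCH OF THE PROOF OF THEOREM 2.4

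1. A matrix fitted by a given tree has $3(n-2)$ marked entries, one for each arm. They impose lower bounds on all the other entries. We replace each marked entry of $[e^{c_{ij}}]$ by the sum of the bounds over its branch.
2. This substitution is triangular, and its Jacobians add up to one over the possible positions of the marks. The new variables therefore have the density of i.i.d. exponentials, restricted by one inequality for each internal edge.
3. After each row is normalized, the inequalities define a simplex whose volume does not depend on the tree. The resulting probabilities add up to one, which also proves that the column tree exists.
4. A recursion along the tree evaluates the optimal products.

## 4. SOME COMBINATORIAL PROPERTIES OF PRICED TREES

Given $s\in\mathbb R^n$, define the *level* of row $i$ and the *reduced costs* by
$$u_i=\min_j(c_{ij}+s_j),\qquad r_{ij}=c_{ij}+s_j-u_i\ge0.$$
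Entries with $r_{ij}=0$ are *tight*. They form a bipartite graph $\Gamma(s)$ on the rows and columns. Summing over a matching gives
$$S_{jk}=\sigma(s)+s_j+s_k+R_{jk}(s),\qquad \sigma(s)=\sum_iu_i-\sum_ls_l,\tag{4.1}$$
where $R_{jk}(s)$ is the least reduced cost of a matching of all the rows that avoids $j$ and $k$.

We regard a row with two tight entries as an edge between two columns. A tree of such edges on a column set $B$ is a *tight tree*. For any $j\in B$, its rows have a tight matching onto $B\setminus\{j\}$: give each row its endpoint farther from $j$.

The first lemma is a standard fact about degree vectors; compare [14].

**Lemma 4.1.** *Let the matrix have any number of rows. If $\Gamma(s)$ and $\Gamma(s')$ are spanning trees in which each row $i$ has the same degree $d_i$, then $s-s'$ is constant.*

*Proof.* Suppose not, and let $B$ be the set of columns where $s-s'$ is largest. Let $I$ be the set of rows with an $s$-tight entry in $B$. All $s'$-tight entries of these rows lie in $B$. Since $\Gamma(s')$ has no cycle, $\sum_{i\in I}(d_i-1)\le|B|-1$. All $s$-tight entries of the other rows lie outside $B$, so $\sum_{i\notin I}(d_i-1)\le n-|B|-1$. But $\sum_i(d_i-1)=n-1$ in a spanning tree. ∎

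**Lemma 4.2.** *Suppose a priced tree fits $\mathbf C$. At the prices $s^v$, each row $w\ne v$ is tight exactly at its two marks that point away from $v$. The graph $\Gamma(s^v)$ is a spanning tree, made of tight trees on the three branches at $v$, joined by row $v$. No other priced tree fits $\mathbf C$.*

*Proof.* Add the price increments along the path from $w$ to $v$. Up to a constant, $s^v-s^w$ vanishes on the two branches at $w$ that point away from $v$, and is positive on the third. This gives the first assertion.

Row $w$ therefore joins its two outer branches. By induction on size, each branch pointing away from $v$ carries a tight tree, whose rows are the internal vertices in that branch. This gives the second assertion.

By Lemma 4.1, the matrix determines every $s^v$, and hence the three branches at every $v$. These determine the labeled tree and its lengths. ∎

**Lemma 4.3.** *If a priced tree fits $\mathbf C$, then $R_{jk}(s^o)=d(o,[j,k])$ for every internal vertex $o$. The entries used by the optimal matchings are exactly the marked ones.*

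*Proof.* Suppose $o$ lies on $[j,k]$. Give row $o$ its mark in the third branch, and match the three tight trees so as to omit $j$, $k$ and that mark. Thus $R_{jk}(s^o)=0$. Every optimal matching is therefore tight and uses only marked entries. Every marked entry occurs in one of the matchings just built.

Otherwise, let $w$ be the neighbor of $o$ toward $[j,k]$. Put $B=B(o,w)$ and $\ell=\ell_{ow}$, and pass from $s^o$ to $s^w=s^o+\ell\mathbf 1_B$. By Lemma 4.2, the levels of the $|B|-1$ rows in this branch rise by $\ell$, and the other levels do not change. So $\sigma$ falls by $\ell$, while $s_j+s_k$ rises by $2\ell$. By (4.1), $R_{jk}$ falls by $\ell$. Induction along the path finishes the proof. ∎

This proves Proposition 2.3 apart from existence. The next lemma is needed only in Section 6.

**Lemma 4.4.** *Suppose a priced tree fits $\mathbf C$, and use the prices $s^o$. Let $j,k$ lie in the same branch $B$ at $o$, and let $\gamma$ be the path between them in the tight tree on $B$. Run the following process.*

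- *The rows of $\gamma$ become active at time 0.*
- *A row $i$ that becomes active at time $t$ reaches each column $l$ at time $t+r_{il}$.*
- *When a column $l\in B$ is reached, the inactive rows on the tight path from $l$ to $\gamma$ become active.*

*Then $R_{jk}(s^o)$ is the first time at which a column outside $B$ is reached.*

*Proof.* Remove a row $i_0$ of $\gamma$ from the tight tree on $B$. The two pieces give a tight matching $\mathcal M$ onto $B\setminus\{j,k\}$. For any $l\notin B$, the rows outside the branch, including $o$, have a tight matching onto $B^c\setminus\{l\}$.

So each $\mathcal M$-alternating path from $i_0$ to $B^c$ yields a matching that avoids $j,k$ and has the same reduced cost as the path. Conversely, take any matching that avoids $j,k$. Following it and $\mathcal M$ alternately from $i_0$ produces such a path, of no greater reduced cost.

Hence $R_{jk}$ is the distance from $i_0$ to $B^c$ in the following digraph. There is an arc of length $r_{il}$ from row $i$ to column $l$, and an arc of length zero from each column of $B\setminus\{j,k\}$ to its row in $\mathcal M$. Arcs of length zero lead from $i_0$ to all rows of $\gamma$, and from each column along its tight path toward $\gamma$. The process is therefore Dijkstra's algorithm for this distance. ∎

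## 5. PROOF OF THEOREM 2.4

In this section $a_{ij}=e^{c_{ij}}$. Fix a labeled binary tree $\mathfrak t$.

**Step 1: One coordinate for each arm.** Let $\zeta=(\zeta_{vw})$ be positive numbers indexed by the arms. Define a probability vector $q^{vw}$ on $B(v,w)$ recursively. If $w$ is a leaf, it is the point mass at $w$. If $w$ has further neighbors $w_1,w_2$, put
$$q^{vw}=\frac{\zeta_{ww_1}q^{ww_1}+\zeta_{ww_2}q^{ww_2}}{\zeta_{ww_1}+\zeta_{ww_2}}.\tag{5.1}$$
Set
$$b_{vj}=\zeta_{vw}q_j^{vw}\quad(j\in B(v,w)),\qquad G_v=\sum_w\zeta_{vw},\qquad x(v,w)=\zeta_{vw}/G_v.$$
Call $\zeta$ *admissible* if $x(v,w)+x(w,v)>1$ on every internal edge.

**Lemma 5.1.** *A priced tree on $\mathfrak t$ fits $\mathbf C$ if and only if there is an admissible $\zeta$ such that $a_{vj}\ge b_{vj}$ for all $v,j$, with equality exactly once in each branch of each row. Such a $\zeta$ is unique, the equalities occur at the marks, and*
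$$e^{\ell_{vw}}=\frac{x(v,w)\,x(w,v)}{(1-x(v,w))(1-x(w,v))}.\tag{5.2}$$

*Proof.* Take any $\zeta$ and an internal edge $vw$. By (5.1), the ratio $b_{wj}/b_{vj}$ equals $(G_w-\zeta_{wv})/\zeta_{vw}$ on $B(v,w)$, and $\zeta_{wv}/(G_v-\zeta_{vw})$ on its complement. So the price vectors $s^v_j=-\log b_{vj}$ satisfy the relation in Definition 2.2, with $\ell_{vw}$ given by (5.2). These lengths are positive exactly when $\zeta$ is admissible. The stated inequalities then say that the priced tree fits.

Conversely, given a fit, put $b_{vj}=\exp(u_v-s_j^v)$, where $u_v$ is the level of row $v$ at $s^v$. Let $\zeta_{vw}$ be the sum of $b_{vj}$ over $B(v,w)$. For an internal edge $vw$, the rows $b_{v\cdot}$ and $b_{w\cdot}$ are proportional on $B(v,w)$. So the normalized restrictions of the rows to their branches satisfy (5.1), and $b$ is the array built from $\zeta$. Admissibility follows from (5.2), and uniqueness from Lemma 4.2. ∎

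**Step 2: The density of $\zeta$.** Fix a mark $m(v,w)\in B(v,w)$ for each arm. The marked entries are
$$a_{v,m(v,w)}=\zeta_{vw}\,q^{vw}_{m(v,w)}.$$
The vector $q^{vw}$ depends only on coordinates whose branches are strictly smaller than $B(v,w)$. With the arms ordered by branch size, the map from $\zeta$ to the marked entries is thus a triangular bijection of $(0,\infty)^{3(n-2)}$. Its Jacobian is $\prod_{(v,w)} q^{vw}_{m(v,w)}$.

A marked entry has density $e^{-b_{vj}}$ at $b_{vj}$, and an unmarked entry exceeds $b_{vj}$ with probability $e^{-b_{vj}}$. Also $\sum b_{vj}=\sum\zeta_{vw}$. For admissible $\zeta$, therefore,
$$\mathbb P(\text{tree }\mathfrak t,\text{ marks }m,\ \zeta\in d\zeta)=e^{-\sum\zeta_{vw}}\prod_{(v,w)}q^{vw}_{m(v,w)}\,d\zeta.$$
Each $q^{vw}$ is a probability vector, so summing over the marks gives
$$\mathbb P(\text{tree }\mathfrak t,\ \zeta\in d\zeta)=e^{-\sum\zeta_{vw}}\,\mathbf 1\{\zeta\text{ admissible}\}\,d\zeta.\tag{5.3}$$

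**Step 3: The admissible region is a simplex.** In the variables $(G,x)$, the measure (5.3) becomes
$$\prod_vG_v^2e^{-G_v}dG_v\cdot\mathbf 1\{x\text{ admissible}\}\,dx,$$
where $dx$ is Lebesgue measure in two of the three coordinates at each vertex.

Put $y_{vw}=x(v,w)$ on pendant edges, and $y_{vw}=x(v,w)+x(w,v)-1$ on internal edges. For an internal edge this reads
$$x(v,w)=y_{vw}+x(w,w_1)+x(w,w_2).$$
So $x(v,w)$ is the total $y$-mass of the arm, as in Section 2, and $\sum_ey_e=1$. Conversely, every $y$ with sum one arises in this way. Positive admissible $x$ correspond exactly to positive $y$.

Use any $2n-4$ of the $y_e$ as coordinates. The maps $x\mapsto y$ and $y\mapsto x$ are affine with integer coefficients and are mutually inverse, so their determinants are $\pm1$. The measure is now
$$\prod_vG_v^2e^{-G_v}dG_v\cdot dy,$$
with $y$ ranging over the whole simplex. Its total mass is $2^{n-2}/(2n-4)!$, whatever $\mathfrak t$ is.

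The number of labeled binary trees is $(2n-5)!!\,(n-2)!=(2n-4)!/2^{n-2}$. The corresponding events are disjoint by Lemma 4.2, and their probabilities add up to one. So a column tree exists almost surely. As $\mathbf C$ has an everywhere positive density, this completes Proposition 2.3.

We have also shown that $(\mathfrak t,y,G)$ has the asserted law. Formula (5.2) is the first part of (2.2).

**Step 4: The optimal products.** For an arm $(v,w)$ and $j\in B(v,w)$, let $F_{vw}(j)$ be the product of the $a$-entries in the tight matching of that branch which omits $j$. Let $Z_{vw}$ be the product of $\zeta'\zeta''/(\zeta'+\zeta'')$ over the internal vertices of the branch, where $\zeta',\zeta''$ belong to the two arms pointing away from $v$. We claim that
$$F_{vw}(j)=Z_{vw}/q^{vw}_j.$$

This is trivial if $w$ is a leaf. Otherwise, say $j\in B(w,w_1)$. Row $w$ then takes its mark $m$ in $B(w,w_2)$, and induction gives
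$$F_{vw}(j)=F_{ww_1}(j)\cdot\zeta_{ww_2}q^{ww_2}_m\cdot F_{ww_2}(m)=F_{ww_1}(j)\,\zeta_{ww_2}Z_{ww_2}.\tag{5.4}$$
The claim follows from (5.1).

Now take the optimal matching built in Lemma 4.3 at a vertex $o$ of $[j,k]$. Row $o$ and its third branch together contribute the factor $\zeta Z$ of that arm. By iterating (5.4), every other internal vertex of $[j,k]$ also contributes the factor $\zeta Z$ of its arm leaving the path. Substituting $\zeta_{vw}=G_vx(v,w)$ gives the second part of (2.2). ∎

## 6. THE SUM MODEL

The limit is described by Aldous's line-breaking construction. Let $\mathcal B_3$ be a tripod with leaves $1,2,3$, whose three lengths have joint density $Le^{-L^2/2}$, where $L$ is their sum. Given $\mathcal B_K$ of total length $L$, attach a segment at a uniform point, with length density $(L+\xi)e^{-L\xi-\xi^2/2}$. The result is $\mathcal B_{K+1}$, and the new tip is leaf $K+1$.

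**Fact 6.1 (Aldous [1, 2]).** *The shape of $\mathcal B_K$ is uniform. Its total length satisfies $L_K^2/2\sim\mathrm{Gamma}(K-1)$. Its edge lengths divided by $L_K$ are uniform on the simplex, independently of the shape. The sequence $(\mathcal B_K)$ can be realized as the subtrees spanned by i.i.d. samples from the mass measure $\mu$ of the Brownian continuum random tree. The measure $\mu$ is nonatomic and has full support.*

A point $z$ inside an edge of $\mathcal B_K$ splits the continuum tree into two parts, unless it is one of countably many branch points. Let their masses be $g(z)$ and $1-g(z)$. Define
$$\rho_{jk}=\int\frac{dz}{g(z)(1-g(z))},$$
where the integral is taken by arc length from the center of $\mathcal B_3$ to the path between leaves $j$ and $k$.

From now on, $o$ is the vertex of the column tree that separates columns $1,2,3$ from one another. Put $R_{jk}=d(o,[j,k])$, the nonadditive term in (2.1).

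**Theorem 6.2.** *Let $\kappa_n=n^{3/2}/\sqrt3$ in the sum model, and $\kappa_n=\sqrt{2n}$ in the product model. In both models, for every fixed $K\ge4$,*
$$(\kappa_nR_{jk})_{j<k\le K}\longrightarrow(\rho_{jk})_{j<k\le K}\qquad\text{in distribution as }n\to\infty.$$

**Corollary 6.3.** *In the sum model, the shape of the subtree spanned by a fixed number of columns is asymptotically uniform. Moreover, $n^{3/2}\Delta/\sqrt3$ converges in distribution to a positive variable of mean $3\sqrt{\pi/2}$.*

*Proof.* The shape is determined by which of the sums (1.2) is largest for each four columns. In the limit these maxima are strict, and they give the shape of $\mathcal B_K$.

Given the continuum tree, a point $z$ splits four samples into pairs with probability $6g^2(1-g)^2$. So the limit of $\kappa_n\Delta$ has mean $3\,\mathbb E\int2g(1-g)\,dz$, the integral running over the whole tree. This is three times the mean distance between two samples, and that mean is $\sqrt{\pi/2}$. ∎

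### 6.1. Proof of Theorem 6.2

We first obtain the limit in the product model from Theorem 2.4. We then show that the two models have the same limit.

**Step 1: The product model.** By Theorem 2.4 and Fact 6.1, we may take $\mathfrak t$ to be the shape of $\mathcal B_n$, and $y$ to be its normalized edge lengths. Let $g_n(z)$ be the fraction of the length of $\mathcal B_n$ on a given side of $z$. Then (2.2) says exactly that
$$L_n\ell_e=\int_e\frac{dz}{g_n(z)(1-g_n(z))}.$$

For $z\in\mathcal B_K$, the number $g_n(z)$ is the conditional probability, given $\mathcal B_n$, that leaf $n+1$ falls on that side. Hence $g_n(z)=\mathbb E(g(z)\mid\mathcal B_n)$. Since $g(z)$ is a limiting proportion of leaves, martingale convergence gives $g_n(z)\to g(z)$.

On an internal edge of $\mathcal B_K$, the product $g_n(1-g_n)$ stays bounded away from zero, by comparison with one point beyond each end of the edge. Dominated convergence and $L_n/\sqrt{2n}\to1$ prove the theorem for the product model.

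**Step 2: The law of the tight graph at $o$.** Write $\mathbb P(c_{ij}>t)=e^{-\varphi(t)}$. Thus $\varphi(t)=\max(t,0)$ in the sum model, and $\varphi(t)=e^t$ in the product model. For given prices $s$, put
$$h_j(u)=\varphi'(u-s_j),\qquad H(u)=\sum_j\varphi(u-s_j),\qquad N(u)=\sum_jh_j(u),$$
$$\omega(j,k)=\int h_jh_ke^{-H}du,\qquad\omega(j,k,l)=\int h_jh_kh_le^{-H}du.$$

Fix a spanning tree of the row–column graph. The equations $c_{ij}=u_i-s_j$ on its entries, with $s_n=0$, define a linear bijection with an integer inverse. So the probability that this tree is a tight graph, with prices in $ds$ and levels in $du$, is
$$\prod_i\Big(e^{-H(u_i)}\prod_{j\text{ tight in row }i}h_j(u_i)\Big)\,du\,ds.\tag{6.1}$$
Given these data, the other reduced costs are independent, with
$$\mathbb P(r_{ij}>\delta)=\exp\Big(-\int_0^\delta h_j(u_i+t)\,dt\Big).\tag{6.2}$$

For a nonempty column set $X$, let $f(X)$ be the total weight of the spanning forests on the columns rooted at $X$, with edge weights $\omega(j,k)$. Let $\tau=f(\{j\})$ be the total weight of the spanning trees. We write $\omega(\gamma)$ for the product of the weights over a set $\gamma$ of edges.

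By Lemmas 4.1 and 4.2, $\Gamma(s^o)$ is the only tight spanning tree in which one row has degree three and separates $1,2,3$, while all other rows have degree two. Call its subtree spanned by $1,2,3$ and any further columns a *skeleton*. The smallest skeleton is a tripod $\gamma$, consisting of disjoint paths $\gamma_1,\gamma_2,\gamma_3$ from the marks $m_1,m_2,m_3$ of $o$ to the columns $1,2,3$. If $X$ is its column set, (6.1) gives
$$\mathbb P(s^o\in ds,\text{ tripod }\gamma)=(n-2)!\,\omega(m_1,m_2,m_3)\,\omega(\gamma)f(X)\,ds.\tag{6.3}$$

Given the prices and any skeleton with column set $X$, the tight path from a column $l\notin X$ to the skeleton equals $\gamma$ with probability
$$\omega(\gamma)f(X\cup\gamma)/f(X).\tag{6.4}$$
The levels on this path are independent, with density $h_jh_ke^{-H}/\omega(j,k)$ on the edge $jk$. Since (6.1) and (6.2) factor over the rows, these statements remain true when all entries in the rows of the skeleton are revealed.

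We shall compare $s^o$ with the measure $\nu(ds)=(n-1)!\,\tau\,ds$.

**Lemma 6.4.** *The measure $\nu$ is the law, modulo constants, of the one-column values $(S_1,\dots,S_n)$ of an $(n-1)\times n$ matrix in the same model.*

*Proof.* For such a matrix, consider prices at which the rows form a tight tree on all the columns. They are unique by Lemma 4.1, and (6.1) shows that they lie in $ds$ with probability $\nu(ds)$. They satisfy $S_j=s_j+\text{const}$, since any column can be omitted by a tight matching.

It remains to see that they exist almost everywhere. In the product model, normalize so that the numbers $p_j=e^{-s_j}$ sum to one. Then $H=N=e^u$ and $\omega(j,k)=p_jp_k$. Cayley's formula gives $\tau=\prod_jp_j$, so $\nu=(n-1)!\,dp_1\cdots dp_{n-1}$. This has total mass one, and the matrix has an everywhere positive density. ∎

**Step 3: Typical prices.** Define
$$\lambda_j=\sum_{k=1}^n\omega(j,k),\qquad\Lambda=\sum_j\lambda_j=\int N^2e^{-H},\qquad\pi_j=\frac{\lambda_j}\Lambda,\qquad P(j,k)=\frac{\omega(j,k)}{\lambda_j},$$
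$$\alpha=\sum_j\pi_j^2,\qquad\theta=\frac1\Lambda\int N^3e^{-H},\qquad\beta=n^{-4/5}.$$
Thus $P$ is a Markov kernel with stationary law $\pi$.

**Lemma 6.5.** *The following hold uniformly on a permutation-invariant set of* typical *prices, whose $\nu$-measure tends to one.*

*(a) $\pi_k/3\le P(j,k)\le\beta$ for all $j,k$.*

*(b) $n\alpha$ tends to a positive constant, $\theta/(n\alpha\Lambda)\to1$, and $\theta/(\sqrt\alpha\,\kappa_n)\to1$.*

*(c) $\lim_{M\to\infty}\liminf_n\sum_k\min(1/n,M\pi_k)=1$.*

*(d) $h_j(u)\le\beta(\theta+N(u))$. If $\delta=O(1/\kappa_n)$, then $N(u+\delta)-N(u)=o(\theta+N(u))$ uniformly in $u$. Under each density $h_jh_ke^{-H}/\omega(j,k)$, the second moment of $N(u)$ is $O(\theta^2)$.*

*Proof.* In the product model, $P(j,k)=\pi_k=p_k$, $h_j=p_jN$, $\Lambda=1$ and $\theta=2$. Under each density in (d), $N(u)$ is Gamma(2). Since $p$ is uniform on the simplex, $\max_jp_j\le\beta$ with probability tending to one, $n\alpha\to2$, and the empirical law of the $np_j$ tends to exp(1). All four assertions follow.

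In the sum model, number the columns by increasing price. Then
$$\lambda_j=\int_{s_j}^\infty Ne^{-H}=e^{-H(s_j)},\qquad H(s_{j+1})-H(s_j)=j(s_{j+1}-s_j).$$
By Lemma 6.4 and (1.1), these increments are independent $\exp(n-j)$ variables. So $\lambda_1=1$, and $\lambda_2>\dots>\lambda_n$ are the ordered values of $n-1$ independent uniform variables. In particular, $\lambda_j=1-j/n+o(1)$ uniformly, in probability.

With $\lambda_{n+1}=0$, for $r=1,2$ we have
$$\int N^{r+1}e^{-H}=\sum_ll^r(\lambda_l-\lambda_{l+1})=(1+o(1))\frac{n^r}{r+1}.$$
Hence $\Lambda/n\to1/2$, $\theta/n\to2/3$ and $n\alpha\to4/3$. This gives (b), and (c) follows from $n\pi_j=2(1-j/n)+o(1)$.

Next, $\omega(j,k)=\omega_{\max(j,k)}$, where
$$\omega_j=\sum_{l\ge j}\frac{\lambda_l-\lambda_{l+1}}l\in\Big[\frac{\lambda_j}n,\frac{\lambda_j}j\Big].$$
Thus $P(j,k)\ge\min(\lambda_j,\lambda_k)/(n\lambda_j)\ge\lambda_k/n\ge\pi_k/3$. If $j\ge n/2$, then $P(j,k)\le2/n$. If $j<n/2$, then $P(j,k)\le3\omega_1$, and $\mathbb E(\omega_1)=O(n^{-1}\log n)$. This gives (a).

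For (d), note that $h_j\le1$ and $N\le n$. Also, $N(u+\delta)-N(u)$ counts values $\lambda_l$ in an interval of length at most $n\delta=o(1)$, so it is $o(n)$. ∎

**Step 4: Skeletons converge to line-breaking.** We compare tight paths with random walks, as is usual for weighted spanning trees; see [13]. Until Lemma 6.8, fix typical prices.

A *walk* is the Markov chain $P$, with an independent level of density $h_jh_ke^{-H}/\omega(j,k)$ on each step $jk$. Give each step, and each edge of a skeleton, length $\sqrt\alpha$. A path of bounded length then has $O(\sqrt n)$ steps. Call it *regular* if, uniformly over its initial segments,
$$\frac1{\sqrt\alpha}\sum_{\text{columns }j}\pi_j=\xi+o(1),\qquad\frac{\sqrt\alpha}\theta\sum_{\text{steps }i}N(u_i)=\xi+o(1),\tag{6.5}$$
where $\xi$ is the length of the segment. For random paths, this is meant in probability.

By Lemma 6.5(a), we can write $P(j,k)=\pi_k/3+Q(j,k)$ with $Q\ge0$. So at each step, with probability $1/3$, the walk restarts from $\pi$. The restarts cut it into *blocks*, which are i.i.d. after the first and have mean size 3. Since $\pi Q=\frac23\pi$, such a block visits $k$ on average $3\pi_k$ times.

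Let $\eta(Y)$ be the probability that a block visits the set $Y$. After a first visit, it makes on average at most $3|Y|\beta$ further visits. Hence
$$\eta(Y)=(1+o(1))\,3\pi(Y)\qquad\text{when }|Y|=O(\sqrt n).\tag{6.6}$$

**Lemma 6.6.** *If $\emptyset\ne X\subset Y$ and $|Y|=O(\sqrt n)$, then*
$$\frac{f(Y)}{f(X)}\ge(1-o(1))\frac{\pi(Y)}{\pi(X)}\prod_{j\in Y\setminus X}\frac1{\lambda_j}.$$

*Proof.* The matrix-tree theorem gives $f(X)=\det(I-P)_{X^c}\prod_{j\notin X}\lambda_j$, where the subscript denotes a principal submatrix. By the formula for a rank-one update,
$$\det(I-P)_{X^c}=\det(I-Q)_{X^c}\Big(1-\tfrac13\pi_{X^c}\big((I-Q)_{X^c}\big)^{-1}\mathbf 1\Big)=\det(I-Q)_{X^c}\,\eta(X).$$
Adding $j$ to $X$ multiplies $\det(I-Q)_{X^c}$ by the $(j,j)$ entry of $\sum_{r\ge0}(Q_{X^c})^r$, which is at least one. Now apply (6.6). ∎

**Lemma 6.7.** *Let $X$ be a union of boundedly many disjoint regular paths, of total length $L+o(1)$, possibly empty. Run a walk of bounded length from any column outside $X$. The walk is regular. Its visits to $X$ and its returns to its own past converge to independent Poisson processes, with intensities $d\xi\,dz$ and $\xi\,d\xi$. Here $\xi$ is the length walked, and $dz$ is length measure on $X$.*

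*Proof.* By the restart property, the sum over $r$ steps of a function bounded by $M$ has variance $O(rM^2)$, and its mean is within $O(M)$ of the stationary mean. The function $\pi_j$ is bounded by $\beta$ and has stationary mean $\alpha$, and $\sqrt n\,\beta^2=o(\alpha)$. The variables $N(u_i)$ have stationary mean $\theta$. Given the columns visited, they are independent with second moments $O(\theta^2)$. Chebyshev's inequality and monotonicity now give (6.5).

Repeated visits contribute $O(n\beta^2)=o(\sqrt\alpha)$ in mean to the first sum. So after length $\xi$, the set of visited columns has $\pi$-mass $\sqrt\alpha(\xi+o(1))$. By (6.6), the next block meets this set with conditional probability $3\sqrt\alpha(\xi+o(1))$. It meets a given segment of $X$ of length $z$ with probability $3\sqrt\alpha(z+o(1))$. The mean length of a block is $3\sqrt\alpha$.

Collisions in the first block, repetitions within a block, and two collisions in one block have total probability $O(\sqrt n\,\beta)+o(1)=o(1)$. Thus the conditional collision probabilities tend to zero uniformly, and their partial sums converge in probability to the integrals of the stated intensities. These are the hypotheses of the Poisson limit theorem for adapted events [7]. ∎

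**Lemma 6.8.** *(i) The prices $s^o$ are typical with probability tending to one. The tripod is regular and converges in distribution to $\mathcal B_3$.*

*(ii) Take typical prices, a regular skeleton of limiting length $L>0$, and a column outside it. The tight path from this column to the skeleton is regular, and it converges in distribution to a line-breaking step. With probability tending to one, it avoids any bounded set of other prescribed columns outside the skeleton.*

*Proof.* In each part it suffices to prove a lower bound whose limit has total mass one. We write $P(\gamma)$ for the product of the transition probabilities along $\gamma$.

For (ii), formula (6.4) and Lemma 6.6 bound the probability of a path $\gamma$ of bounded length from below by
$$(1-o(1))\,P(\gamma)\,\frac{\pi(X\cup\gamma)}{\pi(X)}.$$
Restrict to regular paths that avoid the prescribed columns. A walk visits those columns with probability $O(\sqrt n\,\beta)$, so nothing is lost in the limit. For a regular path of length $\xi$, the last ratio tends to $(L+\xi)/L$. By Lemma 6.7, the walk measure of paths that reach $X$ before meeting themselves converges to $e^{-L\xi-\xi^2/2}d\xi\,dz$. The product is the line-breaking law.

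For (i), by symmetry we may replace $1,2,3$ by a uniformly random triple $l_1,l_2,l_3$ of distinct columns. This divides (6.3) by $n(n-1)(n-2)$. Apply Lemma 6.6, taking the smaller set to be a single column. For typical $s$, the probability of $ds$ and a tripod $\gamma$ of bounded length is at least
$$(1-o(1))\,\nu(ds)\cdot\frac{\omega(m_1,m_2,m_3)}{\theta\Lambda}\cdot\prod_{i=1}^3\frac{P(\gamma_i)}{n\pi_{l_i}}\cdot\frac{\theta\,\pi(X)}{n\Lambda}.\tag{6.7}$$

The factor $\omega(m_1,m_2,m_3)/(\theta\Lambda)$ is a probability law on triples. By Lemma 6.5(d), two given coordinates coincide with probability at most $2\beta$. Start three independent walks from such a triple, with prescribed lengths tending to $\xi_1,\xi_2,\xi_3>0$, and let $L=\xi_1+\xi_2+\xi_3$. By Lemma 6.7, applied three times, they are regular, self-avoiding and disjoint with probability tending to $e^{-L^2/2}$. On this event, Lemma 6.5(b) shows that the last factor of (6.7) is $(1+o(1))\alpha^{3/2}L$.

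It remains to handle the factors $1/(n\pi_{l_i})$. Truncate them at $M$. With probability $1-o(1)$, the last $n^{1/10}$ steps of each walk contain a restart and take part in no collision. So the three endpoints are, up to vanishing total variation distance, independent samples from $\pi$, independent of the event above. Each truncated factor then has mean $\sum_k\min(1/n,M\pi_k)+o(1)$.

Let $M\to\infty$ and use Lemma 6.5(c). Each triple of step counts as above has probability at least $(1-o(1))\alpha^{3/2}Le^{-L^2/2}$, jointly with typicality and regularity. The possible lengths form a lattice of spacing $\sqrt\alpha$, and $Le^{-L^2/2}$ is the density of $\mathcal B_3$. Fatou's lemma completes the proof. ∎

**Step 5: The cheap entries.** Call a nontight entry $(i,l)$ with $i\ne o$ a *shortcut* from row $i$, with *head* $l$ and *cost* $\kappa_nr_{il}$.

Fix $t$, and take a regular segment of length $\xi$. By (6.2), the events that its shortcuts cost at most $t$ are independent. By Lemma 6.5(b), (d) and (6.5), their cumulative hazards add up to
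$$\frac t{\kappa_n}\sum_iN(u_i)+o(1)=t\xi+o(1),$$
and any single head accounts for only $O(\beta)$ of this. So the positions and costs of the shortcuts on a regular skeleton converge to a Poisson process of unit intensity. With probability tending to one, those costing at most $t$ have distinct heads, all outside the skeleton.

Now explore in generations. Generation 0 is the skeleton spanned by columns $1,\dots,K$. By symmetry, columns $4,\dots,K$ miss the tripod with probability tending to one, so Lemma 6.8 applies to them in turn. To form the next generation, reveal the shortcuts of cost at most $t$ from the newest rows, and attach their heads one at a time.

By Lemma 6.8 and induction, any fixed number of generations converges in distribution, as a finite tree with lengths and shortcuts. The limit is the same in both models. It is the corresponding exploration of the continuum random tree with $K$ samples, equipped with a Poisson process of shortcuts of intensity
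$$(\text{length})\otimes(\text{Lebesgue measure on costs})\otimes(\mu\text{ on heads}).$$

In this limit, put $\rho^*_{jk}=0$ if $j$ and $k$ lie in different branches at the center of $\mathcal B_3$. Otherwise, run the process of Lemma 4.4 and let $\rho^*_{jk}$ be its stopping time. Shortcuts are completed at a rate equal to the active length, which is positive and nondecreasing. Each has a fresh head of law $\mu$, and the complement of the branch has positive mass. So the process almost surely stops in finite time, after finitely many shortcuts.

Consider the event that, for every pair $j<k\le K$, the process stops before time $t$ and after fewer than $p$ shortcuts. This event, and the stopping times on it, are determined by the first $p$ generations. The dependence is almost surely continuous, since there are no ties and no shortcut starts at a branch point. The probability of the event tends to one as $p,t\to\infty$.

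By Lemmas 4.3 and 4.4, $(\kappa_nR_{jk})$ therefore converges in distribution to $(\rho^*_{jk})$ in both models. Step 1 shows that this limit has the law of $(\rho_{jk})$. ∎

## 7. CONCLUDING REMARKS

The continuum random tree plays two roles in Section 6. In Step 1 it is the limit of the column tree with its masses $y$. In Step 4 it is the limit of the graph of tight entries. The resulting identity in law between $\rho$ and $\rho^*$ resembles the theorem of Bertoin and Miermont [4] that the cut-tree of the Brownian tree is again a Brownian tree.

Two questions remain open. For the sum model, we have no finite-$n$ description as simple as (2.2), and we do not claim that its tree is exactly uniform. Also, when three or more columns are deleted, the tree is replaced by a tropical linear space of higher dimension [9]. We do not know what takes the place of the uniform binary tree there.
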